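\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RB}{\mathsf{B}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\RK}{\mathsf{K}}
\newcommand{\RM}{\mathsf{M}}
\newcommand{\RU}{\mathsf{U}}
\newcommand{\RW}{\mathsf{W}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\tRZ}{\tilde{\mathsf{Z}}}
\newcommand{\tRF}{\tilde{\mathsf{F}}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\tCS}{\tilde{C}_{\mathrm{S}}}
\newcommand{\aS}{\alpha_{\mathrm{S}}}
\newcommand{\utag}[2]{\overset{\text{(#1)}}{#2}}

\title{Compressed Secret Key Agreement on Pairwise Independent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof by Data Processing}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In compressed secret key agreement, the users reduce their private sources to a joint entropy rate of at most $\alpha$ before discussing in public. For a pairwise independent network of $m\geq 2$ users, without helpers or wiretapper's side information, Chan showed that the largest key rate is the smaller of $\alpha/(m-1)$ and the unconstrained secrecy capacity. His converse uses communication for omniscience to pass to a problem with rate-limited discussion, whose converse in turn rests on the lamination of submodular functions. A direct proof is given here that needs neither step. The users are put in order, each edge is charged to its later endpoint, and data processing bounds the total correlation of the compressed sources by a single mutual information. The entropies of its two arguments give the two terms of the formula. Achievability is by tree packing as before, and is proved in full. The argument allows interactive discussion, private randomization and infinite alphabets. It also shows that the formula is unchanged if one user is exempt from the entropy limit.
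\end{abstract}

\section{Introduction}
\label{sec:introduction}

Secret key agreement by public discussion asks how many secret bits a group of users can distill from correlated observations when everything they say is overheard. It was posed for two users by Maurer~\cite{maurer93} and by Ahlswede and Csisz\'ar~\cite{ahlswede93}, and for any number of users by Csisz\'ar and Narayan~\cite{csiszar04}. Chan~\cite{chan17} added a first step in which each user compresses their own observation, subject to a limit $\alpha$ on the joint entropy rate of what is retained. The largest key rate under this limit is the \emph{compressed secrecy capacity} $\tCS(\alpha)$.

For an illustration, suppose users~$1$ and~$2$ share a random bit $\RX_a$, while users~$2$ and~$3$ share an independent random bit $\RX_b$. Once user~$2$ announces $\RX_a\oplus\RX_b$, all three know $\RX_a$ and the wiretapper knows nothing about it. Two retained bits have thus produced one key bit. In the same way, $m$ users obtain one key bit from $m-1$ bits shared along a spanning tree. This is the tree-packing protocol~\cite{nitinawarat-ye10,nitinawarat10} for the \emph{pairwise independent network (PIN)}, in which the edges of a graph carry independent random variables, each seen by its two endpoints.

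The exact capacity result of \cite[Theorem~2]{chan17} says that no compression does better. For a PIN with $m\geq2$ users who all want the key, and a wiretapper who sees only the discussion,
\[
\tCS(\alpha)=\min\Big\{\frac{\alpha}{m-1},\,\CS(\infty)\Big\},
\]
where $\CS(\infty)$ is the secrecy capacity without constraints. The difficulty is in the converse, because a user may retain an arbitrary randomized function of all the incident edges.

The converse in \cite{chan17} goes through the capacity $\CS(R)$ under a limit $R$ on the discussion rate. First, the omniscience coding theorem of \cite{csiszar04} is applied to the compressed source to obtain the duality $\tCS(\alpha)\leq\CS(\alpha-\tCS(\alpha))$. This is then combined with the formula for $\CS(R)$ of Chan, Mukherjee, Kashyap and Zhou~\cite[Theorem~4.4]{chan17cska}, whose converse laminates a sum of entropies by Edmonds' greedy algorithm. The lamination method was developed further in \cite{chan18lam}, and $\CS(R)$ was later found for all hypergraphical sources in \cite{chan19} from a single-letter bound with an auxiliary random variable. These later results also concern $\CS(R)$, and so they reach $\tCS(\alpha)$ through the same duality.

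The objective of this work is to remove that detour. It is classical that the key length is bounded in terms of the total correlation of what the users hold~\cite{csiszar04}. It therefore suffices to bound the total correlation of the compressed sources, a task that involves neither the key nor the discussion. This is done by one short chain of inequalities, \eqref{eq:chain} below. The chain replaces the omniscience theorem, the duality, the formula for $\CS(R)$ and the lamination argument. The other ingredients are three standard facts that the earlier proof also relies on in some form. Their proofs are included, so that nothing is assumed beyond textbook information theory and the separating hyperplane theorem.

Inequalities of the kind needed are known in causal inference. Steudel and Ay~\cite[Theorem~10]{steudel15} showed that $\sum_iH(\RY_i)\leq 2H(\RY_1,\dots,\RY_m)$ whenever no three of the variables have a common ancestor. That inequality would already give the slope $1/(m-1)$, and Lemma~\ref{lem:key} below is a sharper form of it for the PIN model. The idea of applying data processing to independent shared sources was used by Fritz~\cite{fritz12} for the triangle network. Neumann et al.~\cite{neumann26} recently bounded the total correlation of local measurements in order to bound key rates in quantum networks, in a setting with no entropy limit. The contribution here is to bring this viewpoint to compressed secret key agreement, in a form that gives both terms of the formula at once.

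Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} recalls the three standard facts. The theorem is proved in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Problem Formulation}
\label{sec:problem}

The formulation and notation follow \cite{chan17}. Random variables are set in sans serif, $I(\cdot\wedge\cdot)$ is mutual information, and logarithms are to base~$2$. A set in a subscript denotes a tuple, as in $\RZ_C:=(\RZ_i\mid i\in C)$.

\begin{definition}
\label{def:PIN}
Let $V$ be a set of $m\geq2$ users and $E$ a finite set of edges, where each $e\in E$ has a set $\xi(e)\subseteq V$ of two endpoints. Parallel edges are allowed. A \emph{PIN} is a source
\[
\RZ_i:=(\RX_e\mid e\in E,\ i\in\xi(e))\qquad\text{for } i\in V,
\]
where the edge variables $\RX_e$ are independent and $c_e:=H(\RX_e)\in(0,\infty]$.
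\end{definition}

The alphabets may be arbitrary standard Borel spaces. In every case, $H(\RX_e)$ is the supremum of the entropies of the finite-valued functions of $\RX_e$. A scheme has the following phases for each block length $n$.

\begin{description}
\item[Observation and randomization:] User $i$ sees the component $\RZ_i^n$ of $n$ i.i.d.\ samples of the source and draws a random variable $\RU_i$. The $\RU_i$ are independent of each other and of the source.

\item[Source compression:] User $i$ retains only a finite-valued function $\tRZ_i$ of $(\RU_i,\RZ_i^n)$.

\item[Public discussion:] In each round $t=1,\dots,\ell$, a designated user $i_t$ announces $\tRF_t:=f_t(\tRZ_{i_t},\tRF^{t-1})$, where $\tRF^{t-1}$ lists the earlier messages. The transcript is $\RF:=\tRF^{\ell}$.

\item[Key generation:] The key $\RK$ takes values in a finite set $K$. For some $K$-valued functions $\theta_i$, it must satisfy
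\begin{gather}
\epsilon_n:=\Pr\big(\exists i\in V:\ \RK\neq\theta_i(\tRZ_i,\RF)\big)\to0,\label{eq:recover}\\
H(\RK|\RF)=\log|K|-o(n).\label{eq:secrecy}
\end{gather}
\end{description}
The \emph{key rate} of the scheme is $\liminf_{n\to\infty}\frac1n\log|K|$.

\begin{definition}
For $\alpha\geq0$, $\tCS(\alpha)$ is the supremum of the key rates of the schemes with
\begin{equation}
\limsup_{n\to\infty}\frac1nH(\tRZ_V)\leq\alpha.\label{eq:limit}
\end{equation}
$\CS(\infty)$ is the supremum of the key rates when $(\RU_i,\RZ_i^n)$ is used in place of $\tRZ_i$, the limit \eqref{eq:limit} is dropped, and the messages have finite alphabets of any finite total rate. The \emph{minimum admissible joint entropy} is
\[
\aS:=\inf\{\alpha\geq0\mid\tCS(\alpha)=\CS(\infty)\},\qquad\text{with }\inf\emptyset:=\infty.
\]
\end{definition}

\begin{remark}
\label{rem:finite}
Every scheme counted in $\CS(\infty)$ can be regarded as a scheme with compression but no entropy limit. Indeed, let $\tRZ_i$ be the table of the messages and key estimates that user $i$ would produce after each possible history of the discussion. This table is a finite-valued function of $(\RU_i,\RZ_i^n)$, and it suffices to run the scheme.
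\end{remark}

Let $\Pi'(V)$ be the set of partitions of $V$ into two or more non-empty blocks. For a partition $\mcP$, let $E_{\mcP}$ be the set of \emph{crossing edges}, whose endpoints lie in different blocks. With $c(A):=\sum_{e\in A}c_e$, the \emph{strength} of the network is
\begin{equation}
\sigma:=\min_{\mcP\in\Pi'(V)}\frac{c(E_{\mcP})}{|\mcP|-1}.\label{eq:strength}
\end{equation}
The identity $\CS(\infty)=\sigma$ is known from \cite{nitinawarat-ye10}. It is not assumed here, and it will come out of the proof.

\section{Preliminaries}
\label{sec:prelim}

The three propositions in this section are known, and so are the methods of proof. The first serves the converse and the other two serve the achievability.

\subsection{The partition bound}

Fix a scheme, a block length $n$, and a partition $\mcP=\{C_1,\dots,C_k\}\in\Pi'(V)$ with its blocks in any order. Write $\RY_j:=\tRZ_{C_j}$ and $\RY^j:=(\RY_1,\dots,\RY_j)$. The \emph{total correlation} of the blocks given a random variable $\RW$ is
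\[
D(\RW):=\sum_{j=1}^kH(\RY_j|\RW)-H(\RY^k|\RW)\geq0,
\]
and $D$ denotes the same quantity without conditioning. The following bound is due to Csisz\'ar and Narayan~\cite{csiszar04}.

\begin{proposition}
\label{pro:partition}
$(k-1)H(\RK|\RF)\leq D+k(1+\epsilon_n\log|K|)$.
\end{proposition}

\begin{proof}
For any finite-valued $\RW$ and $\RM$,
\begin{align*}
D(\RW)-D(\RW,\RM)&=\sum_{j=1}^kI(\RM\wedge\RY_j|\RW)-I(\RM\wedge\RY^k|\RW)\\
&\geq(k-1)H(\RM|\RW)-\sum_{j=1}^kH(\RM|\RY_j,\RW).
\end{align*}
Take first $(\RW,\RM)=(\tRF^{t-1},\tRF_t)$. In the last sum, the term for the speaker's block is zero and the other $k-1$ terms are at most $H(\RM|\RW)$. Hence no round increases the total correlation, and $D(\RF)\leq D$.

Now take $(\RW,\RM)=(\RF,\RK)$. The left side is at most $D(\RF)\leq D$, and each term of the last sum is at most $1+\epsilon_n\log|K|$ by Fano's inequality.\qed
\end{proof}

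\subsection{Tree packing}

Only the fractional form of the theorem of Tutte~\cite{tutte61} and Nash-Williams~\cite{nash61} is needed. It follows from the usual duality with minimum spanning trees (see \cite{schrijver03} for background).

\begin{proposition}
\label{pro:trees}
If $\gamma$ is finite and $0<\gamma\leq\sigma$, there is a probability distribution $(p_T)$ on the spanning trees with $\gamma\sum_{T\ni e}p_T\leq c_e$ for all $e\in E$.
\end{proposition}

\begin{proof}
The graph is connected since $\sigma>0$. Replacing each infinite $c_e$ by $(m-1)\gamma$ preserves $\gamma\leq\sigma$, so assume that all $c_e$ are finite. If the claim fails, the vector $c$ lies outside the closed convex set $\gamma\operatorname{conv}\{\mathbf 1_T\}+\mathbb R_+^E$, where $\mathbf 1_T$ is the indicator vector of the tree $T$. A separating hyperplane then gives lengths $w_e\geq0$ such that
\[
\sum_{e\in E}c_ew_e<\gamma\sum_{e\in T}w_e\qquad\text{for every spanning tree }T.
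\]
Build $T$ by Kruskal's rule: scan the edges from shortest to longest and keep those that close no cycle. For $s\geq0$, let $\mcP_s$ be the partition of $V$ into the components formed by the edges of length at most $s$. The rule keeps $m-|\mcP_s|$ of these edges, so exactly $|\mcP_s|-1$ edges of $T$ are longer than $s$. Every edge crossing $\mcP_s$ is also longer than $s$. By \eqref{eq:strength},
\[
\gamma\sum_{e\in T}w_e=\int_0^\infty\gamma(|\mcP_s|-1)\,ds
\leq\int_0^\infty c(\{e\mid w_e>s\})\,ds=\sum_{e\in E}c_ew_e,
\]
which is a contradiction.\qed
\end{proof}

\subsection{Extraction of random bits}

Edge variables can be turned into nearly uniform bits by ranking within type classes, an idea of Elias~\cite{elias72}.

\begin{proposition}
\label{pro:bits}
Let $0\leq x<H(\RX)$, and let $b=b(n)$ be an integer with $0\leq b\leq nx$. Then some $b$-bit function of $\RX^n$ has entropy $b-o(n)$.
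\end{proposition}

\begin{proof}
After passing to a function of $\RX$ whose entropy still exceeds $x$, assume that $\RX$ is finite-valued. Output the rank of $\RX^n$ within its type class, modulo $2^b$. A class of type $Q$ has $2^{nH(Q)-O(\log n)}$ elements, so by the law of large numbers the class of $\RX^n$ has at least $2^b$ elements with probability $1-o(1)$. Given such a class, $\RX^n$ is uniform on it, and each output has probability at most $2^{1-b}$. The entropy of the output is therefore at least $(1-o(1))(b-1)=b-o(n)$.\qed
\end{proof}

\section{Main Results}
\label{sec:results}

The following lemma is the only step of the converse that uses the structure of the source. The notation is that of Proposition~\ref{pro:partition}.

\begin{lemma}
\label{lem:key}
For any compression of a PIN and any $\mcP=\{C_1,\dots,C_k\}\in\Pi'(V)$,
\[
D\leq I(\RX^n_{E_{\mcP}}\wedge\RY^{k-1})\leq\min\big\{nc(E_{\mcP}),\,H(\tRZ_{V\setminus C_k})\big\}.
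\]
\end{lemma}

\begin{proof}
Let $\RB_j$ collect the sequences $\RX_e^n$ of the edges that join $C_j$ to an earlier block, so that $\RB_1$ is empty, and write $\RB^j:=(\RB_1,\dots,\RB_j)$. Each crossing edge appears exactly once, namely for the block of its later endpoint. Hence $\RB_1,\dots,\RB_k$ are independent and together make up $\RX^n_{E_{\mcP}}$.

Among the independent variables $\RX_e^n$ and $\RU_i$, those in $\RB_j$ are the only ones available both to $C_j$ and to $C_1\cup\dots\cup C_{j-1}$. Hence $\RY_j$ and $\RY^{j-1}$ are conditionally independent given $\RB_j$. It follows that
\begin{equation}
\label{eq:chain}
\begin{aligned}
D&\utag{a}{=}\sum_{j=2}^kI(\RY_j\wedge\RY^{j-1})
\utag{b}{\leq}\sum_{j=2}^kI(\RB_j\wedge\RY^{j-1})\\
&\utag{c}{\leq}\sum_{j=2}^kI(\RB_j\wedge\RY^{k-1}|\RB^{j-1})
\utag{d}{=}I(\RX^n_{E_{\mcP}}\wedge\RY^{k-1}).
\end{aligned}
\end{equation}
Here (a) and (d) are the chain rule, and (b) is data processing. For (c), the independence of $\RB_j$ and $\RB^{j-1}$ makes the $j$th term on the right equal to $I(\RB_j\wedge\RY^{k-1},\RB^{j-1})$, and $\RY^{j-1}$ is part of $\RY^{k-1}$. Finally, a mutual information is at most the entropy of either argument.\qed
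\end{proof}

\begin{theorem}[{Chan \cite[Theorem~2]{chan17}}]
\label{thm:PIN}
For every PIN with $m\geq2$ users and every $\alpha\geq0$,
\[
\tCS(\alpha)=\min\Big\{\frac{\alpha}{m-1},\,\CS(\infty)\Big\}
\qquad\text{and}\qquad
\aS=(m-1)\CS(\infty).
\]
Moreover, $\CS(\infty)=\sigma$.
\end{theorem}

\begin{proof}
\emph{Converse.} For any scheme and any $\mcP\in\Pi'(V)$ with $k$ blocks, Proposition~\ref{pro:partition}, Lemma~\ref{lem:key} and \eqref{eq:secrecy} give
\begin{equation}
(k-1-k\epsilon_n)\log|K|\leq\min\big\{nc(E_{\mcP}),\,H(\tRZ_{V\setminus C_k})\big\}+o(n).\label{eq:converse}
\end{equation}
Divide by $n$ and let $n\to\infty$, using \eqref{eq:recover}. For a partition attaining \eqref{eq:strength}, the first term of the minimum bounds the key rate by $\sigma$. This needs no entropy limit, so $\CS(\infty)\leq\sigma$ by Remark~\ref{rem:finite}. For the partition into singletons, the second term and \eqref{eq:limit} bound the key rate by $\alpha/(m-1)$.

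\medskip\noindent
\emph{Achievability.} The scheme is the tree-packing protocol of \cite{nitinawarat-ye10}, with unused bits discarded as in \cite{chan17}. Rate zero is trivial, so fix $0<\gamma<\sigma$. Proposition~\ref{pro:trees}, applied with a slightly larger rate, gives $(p_T)$ such that
\[
x_e:=\gamma\sum_{T\ni e}p_T<c_e\qquad\text{for all }e\in E.
\]
Take $\lfloor n\gamma p_T\rfloor$ copies of each spanning tree $T$. This gives $N=n\gamma-O(1)$ trees, of which some number $b_e\leq nx_e$ contain $e$. By Proposition~\ref{pro:bits}, both endpoints of $e$ can compute from $\RX_e^n$ the same string of $b_e$ bits, with entropy $b_e-o(n)$. Assign one of these bits to each tree containing $e$, and let $\tRZ_i$ consist of the bits on the edges at $i$. There are $(m-1)N$ bits in all and the edges are independent, so
\[
H(\tRZ_V)=(m-1)N-o(n).
\]

In each tree, list the edges so that every edge after the first shares an endpoint with an earlier one. That endpoint announces the XOR of the two bits. Given these $m-2$ announcements, any one bit of the tree determines all the others, so every user recovers them all. Let $\RK\in\{0,1\}^N$ consist of the first bit of each tree. Then $\epsilon_n=0$. Since $(\RK,\RF)$ determines $\tRZ_V$ and $\RF$ has $(m-2)N$ bits,
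\[
H(\RK|\RF)\geq H(\tRZ_V)-(m-2)N=N-o(n),
\]
which gives \eqref{eq:secrecy}. The key rate $\gamma$ is thus achieved with joint entropy rate $(m-1)\gamma$ and a finite discussion rate.

Letting $\gamma$ increase to $\sigma$ gives $\CS(\infty)=\sigma$. Letting it increase to $\min\{\alpha/(m-1),\sigma\}$ gives the formula for $\tCS(\alpha)$, and the value of $\aS$ follows from that formula.\qed
\end{proof}

Entropy limits on a subset of the users were also proposed in \cite{chan17}. Since the last block is absent from the entropy in \eqref{eq:converse}, one such case needs no further work.

\begin{corollary}
\label{cor:exempt}
For every PIN and any fixed user $i\in V$, Theorem~\ref{thm:PIN} remains true when $H(\tRZ_V)$ in \eqref{eq:limit} is replaced by $H(\tRZ_{V\setminus\{i\}})$.
\end{corollary}

\begin{proof}
The new constraint is weaker, so achievability is unaffected. For the converse, order the singletons with $\{i\}$ last in \eqref{eq:converse}.\qed
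\end{proof}

The smallest network with a cycle shows how the charging works.

\begin{example}
Let $V=\{1,2,3\}$, with an independent uniform bit $\RX_{ij}$ for each pair of users. Then $\sigma=3/2$. User~$2$ is charged with $\RX_{12}$, and user~$3$ with $\RX_{13}$ and $\RX_{23}$. Whatever the users retain,
\begin{align*}
D&=I(\tRZ_2\wedge\tRZ_1)+I(\tRZ_3\wedge\tRZ_1,\tRZ_2)\\
&\leq I(\RX_{12}^n\wedge\tRZ_1)+I(\RX_{13}^n,\RX_{23}^n\wedge\tRZ_1,\tRZ_2)\\
&\leq I(\RX_{12}^n,\RX_{13}^n,\RX_{23}^n\wedge\tRZ_1,\tRZ_2)\leq\min\{3n,\,n\alpha+o(n)\}.
\end{align*}
By Proposition~\ref{pro:partition}, each key bit requires two bits of total correlation, so $\tCS(\alpha)\leq\min\{3,\alpha\}/2$. Using the three spanning trees equally often attains this bound.
\end{example}

\section{Conclusion and Extensions}
\label{sec:conclusion}

The compressed secrecy capacity of the PIN model has been derived without studying rate-limited discussion. A key bit shared by $m$ users requires $m-1$ bits of total correlation, and on a PIN the total correlation of the retained variables never exceeds their joint entropy. The same inequality, applied to a general partition and bounded by the entropy of the crossing edges, gives the level at which the capacity saturates.

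The duality and the single-letter lower bound that \cite{chan17} gives for general sources are neither used nor reproved here. The assumption that every edge has two endpoints enters the converse through the independence of the $\RB_j$. A hyperedge meeting three blocks would be charged twice, and the lemma then fails: a bit seen by all of $m\geq3$ users has entropy $1$ but total correlation $m-1$. For hypergraphical sources, the results of \cite{chan18lam,chan19} on $\CS(R)$ go beyond what is shown here.

\end{document}
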